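# How Close to $M=N$ Can the $\ell_2$-Regularized Linear Estimator Learn an Ising Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

A replica analysis by Meng, Obuchi and Kabashima predicts that thresholded linear regression identifies a sparse Ising network of $N$ spins from $M=\alpha N$ samples when $\alpha>1$, and that its error diverges at $\alpha=1$. We determine how closely this singularity can be approached. The teacher is a $c$-regular graph with few, well separated short cycles, such as a random regular graph. It has zero field and couplings $\pm K$ with $(c-1)\tanh K<1$. Without regularization, and for $M\ge N-\log^3N$, a single threshold recovers the whole network when $|M-N|\ge(\kappa_*+\varepsilon)\log N$, and no threshold does so when $|M-N|\le(\kappa_*-\varepsilon)\log N$. The constant $\kappa_*$ is explicit. With a ridge coefficient $\lambda$, recovery around a typical spin is governed by $R=\sqrt{(M-N)^2+4\Theta_*\lambda N^2}$. Within the range $R\le\log^3N$, it has a sharp threshold at $R=2\rho^{-2}\log N$, where $\Theta_*$ and $\rho$ are explicit. All results hold with probability tending to one and are proved without the replica method.

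## 1 Introduction

The inverse Ising problem asks for the interaction network of a system of binary spins, given snapshots of their configurations. Since the likelihood is hard to evaluate, a common approach is to regress each spin on the others. The cheapest version uses least squares, although the true conditional mean of a spin is not linear.

Meng, Obuchi and Kabashima [1], building on [2], studied this mismatched estimator on tree-like networks in the paramagnetic phase. Their replica calculation predicts perfect recovery by unregularized regression and thresholding for every fixed $\alpha=M/N>1$. The error diverges as $\alpha\downarrow1$, and an $\ell_2$ penalty removes the divergence at the price of a bias. Two questions remain. How many samples beyond $N$ are needed? How weak can the penalty be?

Later work turned to the $\ell_1$ penalty, for which $O(\log N)$ samples suffice [3, 4], as they do for logistic regression [5]. Those arguments use the sparsity enforced by the penalty. The proportional asymptotics of ridge regression [6] do not resolve the scale $|M-N|=o(N)$. At that scale, the least singular value is known to be universal for independent entries [7] and for certain correlated ones [8]. A limit law of this kind does not decide perfect recovery, which depends on events of probability about $N^{-2}$ and on their dependence.

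We answer both questions for locally tree-like regular graphs with $(c-1)\tanh K<1$. The condition $\alpha>1$ can be improved to $M\ge N+(\kappa_*+\varepsilon)\log N$, and $\kappa_*$ cannot be lowered. Recovery resumes at the same distance below $N$. Thus a logarithmic number of additional samples first destroys perfect recovery and then restores it. For a typical center spin we also find the exact exchange rate between samples and regularization near $M=N$. At $M=N$, the critical ridge coefficient is of order $(\log N/N)^2$.

Section 2 fixes the setting, Section 3 describes the estimates near $M=N$, and Section 4 states the two theorems. Section 5 discusses their scope. The proofs are in the appendices.

## 2 Inverse Ising Problem

### 2.1 Linear Estimator

The rows $s^{(1)},\dots,s^{(M)}$ of the data matrix $X\in\{\pm1\}^{M\times N}$ are independent samples from
$$P(s)\propto\exp\Big(\sum_{i<j}J^*_{ij}s_is_j\Big).$$
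For each center spin $i$, the estimator analyzed in [1] is
$$(\hat J_{ij})_{j\ne i}=\arg\min_J\Big\{\sum_{\mu=1}^M\Big(s_i^{(\mu)}-\sum_{j\ne i}J_js^{(\mu)}_j\Big)^2+\lambda N\sum_{j\ne i}J_j^2\Big\}.$$
For $\lambda=0$ we take the limit $\lambda\downarrow0$, which is the least squares solution of minimum norm. Block inversion gives
$$\hat J_{ij}=-\hat\Theta_{ij}/\hat\Theta_{ii},\qquad \hat\Theta=(X^\top X+\lambda N)^{-1}.$$
A threshold $K_{\rm th}$ *recovers the neighborhood of $i$* if $\{j:|\hat J_{ij}|>K_{\rm th}\}$ is the set of neighbors of $i$.

### 2.2 Problem Setup

Fix $c\ge3$ and $K>0$, and put $\theta=\tanh K$. We assume the following throughout.

* **(A1)** The graph is $c$-regular, its couplings are $\pm K$ with arbitrary signs, and $(c-1)\theta<1$.
* **(A2)** For each fixed $r$, there are $N^{o(1)}$ cycles of length at most $r$, and for large $N$ each ball of radius $r$ spans at most one cycle.

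Random regular graphs satisfy (A2) in probability [9]. Call a site *typical* if its ball of radius $r_N$ spans a tree. Here $r_N\to\infty$ so slowly that only $N^{o(1)}$ sites are atypical. Define
$$L=\log N,\quad k=M-N,\quad \rho=\frac{\theta}{1+(c-1)\theta^2},\quad \Theta_*=\frac{1+(c-1)\theta^2}{1-\theta^2},\quad R=\sqrt{k^2+4\Theta_*\lambda N^2}.$$
By (A1), $\theta<1/2$ and $\rho<1/3$.

We write *whp* for probability $1-o(1)$. We write *w.o.p.* (with overwhelming probability) when the failure probability is smaller than every power of $1/N$, uniformly in the sites involved. Positive constants $C,\gamma$ may change from line to line. Two sites are *far* if their distance exceeds $r_0=\lfloor L/(200\log c)\rfloor$.

## 3 Analysis Near $M=N$

### 3.1 Mean Estimates

Let $\Sigma=\mathbb E\,ss^\top$ and $\Theta=\Sigma^{-1}$, and set
$$\bar J_{ij}=-\Theta_{ij}/\Theta_{ii},\qquad \sigma_{ij}=\sqrt{\Theta_{ii}\Theta_{jj}-\Theta_{ij}^2}\,\big/\,\Theta_{ii}.$$
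On a tree, $\Theta$ is supported on the edges and the diagonal [1, 10]. We need a version that allows short cycles.

**Lemma 1.** *For some $\beta>0$, $\max_i\sum_j|\Theta_{ij}|e^{\beta d(i,j)}\le C$. Up to uniform errors $o(1)$, the following hold.*

1. *$\bar J_{ij}=0$ on non-edges.*
2. *If $i$ is typical, then $\Theta_{ii}=\Theta_*$, and $|\bar J_{ij}|=\rho$ for its neighbors $j$.*
3. *For every $i$, $7/9\le\Theta_{ii}/\Theta_*\le9/7$, and $|\bar J_{ij}|\ge7\rho/9$ for its neighbors $j$.*

In particular $\sigma_{ij}\le9/7+o(1)$. Between typical sites, $\sigma_{ij}$ tends to $1$ on non-edges and to $\sqrt{1-\rho^2}$ on edges.

### 3.2 Gaussian Approximation of a Small Block

For a set $I$ of sites, let $P_I$ project $\mathbb R^M$ onto the orthogonal complement of the columns of $X$ outside $I$. Put $W_I=X_I^\top P_IX_I$.

**Proposition 1.** *Suppose $|k|\le L^3$, $|I|\le L^{201}$ and $k+|I|\ge L^2$. The data can be coupled with a Wishart matrix $W_I^\circ$, with $k+|I|$ degrees of freedom and covariance $(\Theta_{II})^{-1}$, so that $\|W_I-W_I^\circ\|\le N^{-\gamma}$ w.o.p.*

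The plan of sampling a few columns and applying a central limit theorem to their projections is due to Tao and Vu [7]. Our columns have nonlinear conditional means and random conditional covariances, and the proof has to remove both.

### 3.3 The Noise Shared by All Estimates

Near $M=N$, all estimates depend on the same few small singular values of $X$. We collect this dependence in one matrix $A$. Put $m=\lceil L^{200}\rceil$ and $\delta=L^{-50}$.

**Proposition 2.** *Let $\lambda>0$ and $R\le L^3$. There are three deterministic "probe sets" of $m$ sites, such that site $0$ is far from all three and every site is far from at least two. For each probe set $S$, the data determine a positive definite $m\times m$ matrix $A$ of trace one, vectors $g_i\in\mathbb R^m$, a number $\tau>0$ and an event $\mathcal E$ of probability $1-o(1)$, with the following properties.*

*(a) Whp, $(m/\tau)\hat\Theta_{ij}=g_i^\top Ag_j+O(\delta)$ for all $i,j$ far from $S$.*

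*(b) Let $T$ consist of at most four sites far from $S$. The data can be coupled with a matrix $A^\circ$, an event $\mathcal E^\circ$ of probability $1-o(1)$, and centered Gaussian vectors $(g_i^\circ)_{i\in T}$. These vectors are independent of $(A^\circ,\mathcal E^\circ)$, and $\operatorname{Cov}(g_i^\circ,g_j^\circ)=\Theta_{ij}\mathrm{Id}$. Let $f$ be deterministic and $L^4$-Lipschitz on $[0,1]$, with $f(0)=0$. Then w.o.p., $\mathcal E^\circ$ implies $\mathcal E$, and $\mathcal E$ implies*
$$|g_i^\top f(A)g_j-g_i^{\circ\top}f(A^\circ)g_j^\circ|\le\delta\quad(i,j\in T),\qquad|\operatorname{tr}f(A)-\operatorname{tr}f(A^\circ)|\le\delta .$$

*(c) The law of $A^\circ$ does not depend on $T$. Let $\pi_l$ be its eigenvalues. If $R\to\infty$ and $k/R\to q$, then $\max_lR\pi_l\le10$ whp, and $\sum_l\pi_l\delta_{R\pi_l}$ converges weakly in probability to the law $\nu_q$ given by*
$$\int\frac{\nu_q(du)}{1+\zeta u}=\Big(1+\frac{2\zeta}{1+\sqrt{1+2(1+q)\zeta}}\Big)^{-1}.\tag{1}$$
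*This law has mean one, so $R\sum_l\pi_l^2\to1$. If $R$ is bounded, then $L\sum_l\pi_l^2\to\infty$ in probability.*

Here $\nu_{-1}$ is the point mass at $1$, and $\nu_1$ is the Marchenko–Pastur law on $[0,4]$. Define
$$x_i=\frac{g_i}{\sqrt{\Theta_{ii}}},\qquad y_{ij}=-\frac{g_j+\bar J_{ij}g_i}{\sigma_{ij}\sqrt{\Theta_{ii}}}.$$
Their Gaussian counterparts are independent standard vectors, and (a) becomes
$$\hat J_{ij}=\bar J_{ij}+\frac{\sigma_{ij}\,x_i^\top Ay_{ij}+O(\delta)}{x_i^\top Ax_i+O(\delta)}.\tag{2}$$

## 4 Structure Learning

We begin with one center spin, as in the analysis of [1].

**Theorem 1.** *Assume (A1), (A2), $\lambda\ge0$ and $R\le\log^3N$. Let site $0$ be typical, and fix $\varepsilon>0$.*

1. *If $R\ge(2\rho^{-2}+\varepsilon)\log N$, then a constant threshold recovers the neighborhood of $0$ whp.*
2. *If $R\le(2\rho^{-2}-\varepsilon)\log N$, then whp some non-neighbor has a larger $|\hat J_{0j}|$ than every neighbor. Hence no threshold succeeds.*

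The proof is in Appendix E. In the coordinates $(M-N,\,2N\sqrt{\Theta_*\lambda})$, the failure region is a half-disc of radius $2\rho^{-2}\log N$. At $M=N$ the critical penalty is
$$\lambda_c=\frac{\log^2N}{\Theta_*\rho^4N^2}.$$

For the whole network, let $\kappa_*$ be the unique positive solution of
$$\sqrt{e^{4/\kappa}-1}+\sqrt{(1-\rho^2)(e^{2/\kappa}-1)}=\rho.\tag{3}$$

**Theorem 2.** *Assume (A1), (A2), $\lambda=0$ and $M\ge N-\log^3N$. Fix $\varepsilon>0$.*

1. *If $|M-N|\ge(\kappa_*+\varepsilon)\log N$, then whp the threshold $K_{\rm th}=\sqrt{e^{4/\kappa_*}-1}$ recovers all $N$ neighborhoods.*
2. *If $|M-N|\le(\kappa_*-\varepsilon)\log N$, then whp some non-edge has a larger $|\hat J_{ij}|$ than some edge. Hence no common threshold recovers all neighborhoods, even one chosen with knowledge of the teacher.*

The proof is in Appendix F. Replacing $e^x-1$ by $x$ in (3) gives the constant that Gaussian errors of variance $1/|k|$ would suggest. The true constant is strictly larger, because the denominator in (2) also fluctuates. For $c=3$ and $K=0.4$, parameters used in [1], we have $2\rho^{-2}\approx23.0$ and $\kappa_*\approx130.8$.

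## 5 Summary and Discussion

Under (A1) and (A2), the divergence at $\alpha=1$ obstructs structure learning only in a window of logarithmic width. We found its exact size for the whole network without regularization, and for a typical spin with regularization.

The lower bounds concern regression followed by one thresholding step. They are not information-theoretic, and they do not cover the two-stage estimator of [1]. Condition (A1) is the paramagnetic condition used in [4]. It includes the regular-graph experiments of [1], but it is stronger than the condition $(c-1)\theta^2<1$ used there for random signs. Our proofs need absolutely summable correlations, so they do not reach that wider range. They also do not treat graphs of unbounded degree.

## Appendices

We use the following standard results.

* **Convex concentration** [11]. A nonnegative convex 1-Lipschitz function of independent variables in $[-1,1]$ is within $t$ of its $L^2$ norm, except with probability $Ce^{-t^2/C}$.
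* **Hanson–Wright** [12]. If $x$ has independent, centered, bounded entries and $P$ is a projection of rank $D\ge L^2$, then $x^\top Px$ is within $L\sqrt D$ of its mean w.o.p.
* **Matrix Bernstein** [13]. Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$, whose mean has norm at most one. It is within $t\le1$ of its mean, except with probability $2Ne^{-t^2/(Cb)}$.
* **Zaitsev's coupling** [14]. A sum of independent centered vectors in $\mathbb R^d$ of norm at most $b$ can be coupled with a centered Gaussian vector of the same covariance. Their distance exceeds $t$ with probability at most $Cd^2e^{-t/(Cd^2b)}$.
* **Gaussian least singular value** [15]. For a standard Gaussian $n\times n'$ matrix with $n\ge n'\ge2$, and $d=n-n'+1$,
$$\mathbb P\big(s_{\min}\le td/(e\sqrt n)\big)\le t^d.\tag{4}$$

### Appendix A: Correlation Decay and Proof of Lemma 1

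Let $\Gamma_{uv}$ be the sum of $\theta^{\text{length}}$ over self-avoiding paths from $u$ to $v$, with $\Gamma_{uu}=1$. For arbitrary external fields and pinned spins,
$$\tfrac12\big|\mathbb E[s_v\mid s_u=1]-\mathbb E[s_v\mid s_u=-1]\big|\le\Gamma_{uv}.\tag{5}$$
This is the self-avoiding walk bound going back to Weitz [16]. To check it, delete $u$ and change the fields it exerts on its neighbors one at a time. The change at $w$ moves $\mathbb Es_w$ by at most $2\theta$ and preserves the conditional law given $s_w$. Induction on the number of sites gives (5).

The norm $\|H\|_\beta=\max_i\sum_j|H_{ij}|e^{\beta d(i,j)}$ is submultiplicative. Choose $\beta>0$ with $(c-1)\theta e^{2\beta}<1$, so that $\|\Gamma\|_{2\beta}\le C$. We record three facts.

* **(F1)** Covariances are bounded entrywise by $\Gamma$ under all fields. Thus the logarithmic moment generating function has bounded Hessian, and $|w^\top s|\le L|w|$ w.o.p. for each fixed $w$.
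* **(F2)** Changing pinned spins at distance at least $r$ from $u$ and $v$ changes the law of $(s_u,s_v)$ by $O(e^{-\beta r})$. This follows by applying (5) to one pinned spin at a time.
* **(F3)** Given all other spins, the spins of an independent set are independent, with variances at least $\cosh^{-2}(cK)$. The graph is $(c+1)$-colorable. Hence, under any pinning, the covariance matrix of the free spins is at least $v_0\mathrm{Id}$, where $v_0=\cosh^{-2}(cK)/(c+1)$.

**Graphs with at most one cycle.** On a cycle, let $w$ be the product of $\tanh J^*_e$ over all edges. Two spins have correlation $(p+w/p)/(1+w)$, where $p$ is the product along one arc between them. Direct multiplication shows that the nonzero entries of the inverse correlation matrix are
$$f\,\frac{1+\theta^2}{1-\theta^2}\ \text{ on the diagonal},\qquad -f\,\frac{\tanh J_e^*}{1-\theta^2}\ \text{ on edges},\qquad f=\frac{1+w}{1-w}.$$
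Since $|w|<1/8$, we have $7/9<f<9/7$.

If a leaf $v$ is attached to $u$, then $s_v-s_u\tanh J^*_{uv}$ has variance $1-\theta^2$ and is uncorrelated with the old spins. So the quadratic form of the inverse correlation matrix gains the term $(s_v-s_u\tanh J^*_{uv})^2/(1-\theta^2)$.

A site of degree $c$ therefore has diagonal entry $\Theta_*$ off the cycle, and $[f(1+\theta^2)+(c-2)\theta^2]/(1-\theta^2)$ on it. Items 1–3 follow for such sites without error terms.

**The given graph.** Fix $r$. Let row $i$ of $\Theta^{\rm loc}$ be row $i$ of the inverse correlation matrix of the model induced on the ball of radius $r$ around $i$. Take $1\le r'<r$.

By (F2), entries of $\Theta^{\rm loc}\Sigma-\mathrm{Id}$ at distance at most $r'$ are $O(e^{-\beta(r-r')})$. By (F1), the other entries contribute $O(e^{-\beta r'})$ to $\|\cdot\|_\beta$. Taking $r'$ large and then $r$ large makes $\|\Theta^{\rm loc}\Sigma-\mathrm{Id}\|_\beta$ arbitrarily small.

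Since $\Theta=(\Theta^{\rm loc}\Sigma)^{-1}\Theta^{\rm loc}$, the norm $\|\Theta-\Theta^{\rm loc}\|_\beta$ is also arbitrarily small. This proves Lemma 1. It also shows that the spectrum of $\Theta$ lies in $[1/C,C]$. ∎

### Appendix B: Rank and Leverage Scores

Given the other columns, a column of $X$ has independent entries, each taking either value with probability at most $p=(1+\tanh cK)/2<1$. In a subspace of codimension $d$, some $d$ coordinates are determined by the rest. The column therefore lies in such a subspace with probability at most $p^d$ (Odlyzko's argument). A union bound gives
$$\operatorname{rank}P_I=k+|I|\quad\text{w.o.p., whenever }k+|I|\ge L^2.\tag{6}$$

**Lemma 2.** *Let $Y$ consist of $n\ge N/2$ specified columns of $X$. Suppose $|M-n|\le\ell$, where $L^2\le\ell\le N^{1/3}$. W.o.p., for all $0<z\le\ell^2L^4/N$, the diagonal entries of $z(Y^\top Y+z)^{-1}$ and $z(YY^\top+z)^{-1}$ are at most $\ell L^4/N$.*

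*Proof.* Both matrices increase with $z$, so take $z=\ell^2L^4/N\le1$. Let $u$ be the trace of the first. The second has trace $u+M-n$.

Each diagonal entry equals $1/(1+x^\top Gx)$. Here $x$ is the corresponding column or row, and $G$ is the resolvent of the opposite Gram matrix with $x$ removed. For a row, $u\le z\operatorname{tr}G\le u+1$. For a column, $z\operatorname{tr}G\ge u-\ell$. In both cases $z\|G\|\le1$.

For rows, (F1) applied in an eigenbasis of $G$ gives $x^\top Gx\le L^2\operatorname{tr}G$ w.o.p. Summing over rows,
$$u+\ell\ge\frac{Mz}{L^2(u+2)}.$$
Hence $u\ge\ell L/2$ for large $N$.

For a column, condition on the other columns. For a row, condition on the other rows and on its entries outside an independent set carrying a fraction $1/(c+1)$ of $\operatorname{tr}G$. In both cases, (F3) and convex concentration give w.o.p.
$$z\,x^\top Gx\ge\tfrac12v_0(u-\ell)-CL^2\ge\ell .$$
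The diagonal entry is thus at most $z/\ell$. ∎

### Appendix C: Proof of Proposition 1

Steps 1 and 2 assume only $k+|I|\ge L^2$. Let $B$ be the $r$-neighborhood of $I$. Write $\mathbb E_B$ and $\operatorname{Cov}_B$ for conditioning on the spins outside $B$.

**Step 1: removing the conditional correlations.** For $i\in I$ put $e_i=(\Theta s)_i$. This variable is bounded, and $\mathbb E\,e_is_u=\mathbf 1_{i=u}$. Let $t_{iu}=\operatorname{Cov}_B(e_i,s_u)$. Then
$$\sum_u\|t_{iu}-\mathbf 1_{i=u}\|_\infty\le\sum_{v,u}|\Theta_{iv}|\,\|\operatorname{Cov}_B(s_v,s_u)-\Sigma_{vu}\|_\infty\le Ce^{-\gamma r}.\tag{7}$$
Indeed, terms with $d(i,v)+d(v,u)>r'$ total $O(e^{-\beta r'})$. By (F2), the others total $O(c^{r'}e^{-\beta(r-r')})$. Take $r'$ to be a small multiple of $r$.

Let $h_u=\sum_vJ^*_{uv}s_v$ and $\xi_u=(s_u-\tanh h_u)\cosh^2h_u$. Given all spins except $s_u$, the variable $\xi_u$ has mean zero and $\xi_us_v$ has mean $\mathbf 1_{u=v}$. Define
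$$\tilde e_i=e_i-\mathbb E_Be_i-\sum_{u\in B\setminus I}t_{iu}\xi_u .$$
This variable is bounded. By construction and (7),
$$\mathbb E_B\tilde e_i=0,\qquad\mathbb E_B\tilde e_is_u=0\ \ (u\in B\setminus I),\qquad\mathbb E_B\tilde e_i\tilde e_j=\Theta_{ij}+O(e^{-\gamma r}).\tag{8}$$

**Step 2: the correction stays small after projection.** Fix $r_1$ with $\sum_{w:d(v,w)>r_1}\Gamma_{vw}\le1/2$ for all $v$. Let $B_v$ be the ball of radius $r_1$ around $v$. We claim that
$$e_i-\tilde e_i=\sum_vf_v,\qquad\mathbb E_{B_v}f_v=0,\qquad\sum_v\|f_v\|_\infty\le Ce^{-\gamma r}.\tag{9}$$
The terms $t_{iu}\xi_u$ already have this form.

For $\mathbb E_Be_i$ we use a recursion similar to that of Anand and Jerrum's sampler [17]. Call $a(s_U)\,(s_v-\mathbb E[s_v\mid s_U])$, with $v\notin U$, an *increment* of weight $\|a\|_\infty$. Revealing the spins outside $B$ one at a time writes $\mathbb E_Be_i$ as a sum of increments. By (5), their total weight is at most
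$$\sum_{w\notin B}\sum_v|\Theta_{iv}|\Gamma_{vw}\le Ce^{-\beta r}.$$
With $U'=U\cup B_v^c$, split each increment as
$$a\,(s_v-\mathbb E[s_v\mid s_{U'}])+a\,(\mathbb E[s_v\mid s_{U'}]-\mathbb E[s_v\mid s_U]).$$
The first term is annihilated by $\mathbb E_{B_v}$ and is bounded by $2\|a\|_\infty$. Revealing $U'\setminus U$ writes the second as increments of total weight at most $\|a\|_\infty/2$. Iteration proves (9).

Let $f_v(X)\in\mathbb R^M$ list the values of $f_v$ on the samples. Given the columns outside $B_v$, its entries are independent and centered, and $P_{I\cup B_v}$ is fixed. By (6) and convex concentration, w.o.p.
$$|P_If_v(X)|\le|P_{I\cup B_v}f_v(X)|\le C\|f_v\|_\infty\sqrt{k+|I|}.$$
Let $E$ and $\tilde E$ be the $M\times|I|$ sample matrices of $e_i$ and $\tilde e_i$. Summing over $v$ gives
$$\|P_I(E-\tilde E)\|\le Ce^{-\gamma r}\sqrt{|I|(k+|I|)}\quad\text{w.o.p.}\tag{10}$$
Also $P_IE=P_IX_I\Theta_{II}$, so
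$$W_I=\Theta_{II}^{-1}E^\top P_IE\,\Theta_{II}^{-1}.\tag{11}$$

Now condition on the columns outside $B$. Write $P_B=VV^\top$, where $V$ has $D=k+|B|$ orthonormal columns. Put $Y=V^\top X_{B\setminus I}$ and $Z=V^\top\tilde E$. If $\Pi_Y$ projects onto the column span of $Y$, then
$$\tilde E^\top P_I\tilde E=Z^\top(\mathrm{Id}-\Pi_Y)Z.\tag{12}$$

**Step 3: Gaussian coupling.** Take $r=r_0$, so that $|B|,D\le N^{1/100}$. Lemma 2 with $z\downarrow0$ shows that w.o.p. all rows of $V$ have norm at most $N^{-0.49}$.

After centering, $(Y,Z)$ is a sum over the samples of independent vectors of norm at most $N^{-0.48}$, in dimension at most $N^{0.02}$. Zaitsev's coupling gives a Gaussian pair $(Y',Z')$ with the same mean and covariance, within $N^{-1/4}$ of $(Y,Z)$ w.o.p.

By (8), $Z'$ is centered and independent of $Y'$. Its covariance is $\mathrm{Id}\otimes\Theta_{II}+O(N^{-\gamma})$ in operator norm.

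By (F3), $Y'$ is the sum of $\sqrt{v_0}$ times a standard Gaussian matrix and an independent matrix. It has $k+|I|\ge L^2$ more rows than columns. So w.o.p. each column is at distance at least one from the span of the others, and $s_{\min}(Y')\ge|B|^{-1/2}$. Hence replacing $(Y,Z)$ by $(Y',Z')$ changes (12) by $O(N^{-1/5})$ w.o.p.

Given $Y'$, express $(\mathrm{Id}-\Pi_{Y'})Z'$ in an orthonormal basis of the range of $\mathrm{Id}-\Pi_{Y'}$. The result is a centered Gaussian $(k+|I|)\times|I|$ matrix with covariance $\mathrm{Id}\otimes\Theta_{II}+O(N^{-\gamma})$. A linear map within $O(N^{-\gamma})$ of the identity makes this covariance exact. Equations (10) and (11) complete the proof. ∎

The same decomposition handles all larger sample sizes.

**Lemma 3.** *If $\lambda=0$ and $k\ge L^3$, then $\max_{i\ne j}|\hat J_{ij}-\bar J_{ij}|\to0$ in probability.*

*Proof.* Take $I=\{i,j\}$ and keep $r$ fixed. Write $Y=\bar Y+Y_0$, where $\bar Y$ is the conditional mean. Hanson–Wright, polarization, (8) and (F3) give w.o.p.
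$$Z^\top Z/D=\Theta_{II}+O(e^{-\gamma r})+o(1),\qquad Y_0^\top Z=o(D),\qquad Y_0^\top Y_0\succeq\tfrac12v_0D\,\mathrm{Id}.$$
The span of $\bar Y$ is fixed and has bounded dimension. The projections of $Y_0$ and $Z$ onto it are therefore $O(L)=o(\sqrt D)$ w.o.p.

It follows that the projection of $Z$ onto the joint span of $\bar Y$ and $Y_0$ is $o(\sqrt D)$. The same then holds for $\Pi_YZ$. By (10)–(12), $W_I/k=\Theta_{II}^{-1}+O(e^{-\gamma r})+o(1)$ w.o.p. Finally, use $\hat\Theta_{II}=W_I^{-1}$, take a union bound over pairs, and let $r\to\infty$. ∎

### Appendix D: Proof of Proposition 2

**Moving the penalty to a probe set.** Put $z=\lambda N$ and $z'=zN/m$. We use uniform sampling under bounded ridge leverage scores, as in [18].

The vectors $v_j=\sqrt z\,(\hat\Theta^{1/2})_{\cdot j}$ satisfy $\sum_jv_jv_j^\top=z\hat\Theta\preceq\mathrm{Id}$. Lemma 2 with $\ell=L^3$ gives $|v_j|^2\le L^7/N$ w.o.p. Sample $m$ sites independently and uniformly to form $S$. They are distinct whp. Matrix Bernstein, applied to $(N/m)\sum_{j\in S}v_jv_j^\top$, gives whp
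$$(1-L^{-94})\tilde\Theta\preceq\hat\Theta\preceq(1+L^{-94})\tilde\Theta,\qquad\tilde\Theta=(X^\top X+z'\operatorname{diag}\mathbf 1_S)^{-1}.\tag{13}$$
By averaging, we can fix three sets for which (13) holds whp over the data. We can also require their sites to be typical, and at distance more than $2r_0$ from each other and from $0$. Lemma 1 then gives $\Theta_{SS}=\Theta_*\mathrm{Id}+o(1)$ in operator norm.

Let $b_i^\top$ be row $i$ of $(X_{S^c}^\top X_{S^c})^{-1}X_{S^c}^\top X_S$, which exists w.o.p. by (6). Define
$$W=\Theta_{SS}^{1/2}W_S\Theta_{SS}^{1/2},\quad\tau=\operatorname{tr}(W+z'\Theta_{SS})^{-1},\quad A=\tau^{-1}(W+z'\Theta_{SS})^{-1},\quad g_i=\sqrt m\,\Theta_{SS}^{1/2}b_i .$$
For $i,j\notin S$, block inversion yields
$$\tilde\Theta_{ij}=[(X_{S^c}^\top X_{S^c})^{-1}]_{ij}+(\tau/m)\,g_i^\top Ag_j.\tag{14}$$

Let $\mathcal E$ be the event that $\tau\ge m/L^4$ and the $\min(m,m+k)$ largest eigenvalues of $W$ are at least $m^{-4}$. Define $A^\circ$ and $\mathcal E^\circ$ in the same way from a standard $m\times m$ Wishart matrix $W^\circ$ with $m+k$ degrees of freedom, doubling both lower bounds in $\mathcal E^\circ$.

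**Proof of (c).** Replacing $\Theta_{SS}$ by $\Theta_*\mathrm{Id}$ changes all eigenvalues by uniform factors $1+o(1)$, so we make this replacement. Put
$$\tau(y)=\operatorname{tr}(W^\circ+y/m)^{-1},\qquad u(y)=y\tau(y)/m,\qquad y_0=\Theta_*\lambda N^2.$$
Suppose $R\to\infty$. We claim that for deterministic $y\in[y_0,CR^2]$,
$$\frac{\tau(y)}m=\frac{2+o_{\mathbb P}(1)}{k+\sqrt{k^2+4y}}.\tag{15}$$

Write $W^\circ=G^\top G$ and $Q=(W^\circ+y/m)^{-1}$. The vector field $G\mapsto GQ$ satisfies
$$\langle G,GQ\rangle=m-u,\quad\operatorname{div}(GQ)=(k+u)\tau-\operatorname{tr}W^\circ Q^2,\quad\langle GQ,\nabla u\rangle=-\frac{2y}m\operatorname{tr}W^\circ Q^3 .$$
Gaussian integration by parts against a function $h(u)$, multiplied by $y/m\le1$, gives
$$\big|\mathbb E[(u(u+k)-y)h(u)]\big|\le2\,\mathbb E[u(|h(u)|+|h'(u)|)].$$
Let $u_*$ be the positive root of $u(u+k)=y$, and take $h(u)=u-u_*$. Since $u(u+k)-y=(u-u_*)(u+y/u_*)$ and $2|h|\le h^2+1$, we obtain
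$$(y/u_*)\,\mathbb E(u-u_*)^2\le3\,\mathbb Eu .$$
If $y\asymp R^2$, then $u_*\asymp y/u_*\asymp R$. Thus $\mathbb E(u-u_*)^2=O(1)$, which proves (15) in this case.

If $y=o(R^2)$, then $|k|\sim R$. Fix $\eta>0$. For $k<0$ we have $|k|\le u(y)\le u(\eta k^2)$. For $k>0$, (4) gives $\lambda_{\min}(W^\circ)\ge k^2/(9m)$ whp, and so $1\le\tau(y)/\tau(\eta k^2)\le1+9\eta$. Letting $\eta\downarrow0$ completes the proof of (15).

By (15),
$$\max_l\pi_l=\frac{(1+o_{\mathbb P}(1))(k+R)}{2(m\lambda_{\min}(W^\circ)+y_0)}.$$
This is at most $(4+o(1))/R$ when $k\le R/2$. It is at most $(9+o(1))/R$ otherwise, by (4). Furthermore,
$$\sum_l\frac{\pi_l}{1+\zeta R\pi_l}=\frac{\tau\big(y_0+\zeta Rm/\tau(y_0)\big)}{\tau(y_0)}=\frac{k+R}{k+\sqrt{R^2+2\zeta R(k+R)}}+o_{\mathbb P}(1)$$
for $\zeta\ge0$. Rationalizing gives (1), and these transforms determine the weak limit.

For bounded $R$, note that $\operatorname{tr}Q^2/(\operatorname{tr}Q)^2$ is nonincreasing in $y$, by Cauchy–Schwarz. Comparison with $y=L$ gives the last assertion of (c). Finally, (4), (15) and the monotonicity of $\tau(y)$ show that $\mathcal E^\circ$ holds whp.

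**Proof of (a) and (b).** Put $I=S\cup T$ and $U=(W_I)_{TT}$. Then $W_S$ is the Schur complement of $U$ in $W_I$, and
$$b_T=U^{-1}(W_I)_{TS},\qquad[(X_{S^c}^\top X_{S^c})^{-1}]_{TT}=U^{-1}.$$
Apply Proposition 1. Since $\|\Theta_{ST}\|\le N^{-\gamma}$, we may take the Wishart covariance to be block diagonal.

For that Wishart matrix, the whitened Schur complement is $W^\circ$. Also $b_T\Theta_{SS}^{1/2}=U^{-1/2}H$, where $H$ is standard Gaussian and independent of $W^\circ$. Moreover $U/m=\Theta_{TT}^{-1}+O(L^{-99})$ w.o.p. Set $g_T^\circ=\Theta_{TT}^{1/2}H$. We obtain w.o.p.
$$g_T=(\mathrm{Id}+O(L^{-99}))\,g_T^\circ+O(N^{-\gamma}),\qquad W=W^\circ+O(N^{-\gamma}).\tag{16}$$

For symmetric matrices, $\|f(H_1)-f(H_2)\|_F$ is at most $\|H_1-H_2\|_F$ times the Lipschitz constant of $f$ on the union of their spectra. On $\mathcal E\cup\mathcal E^\circ$, (6) and (16) show that the nonzero eigenvalues of $W_S$ and of its Gaussian counterpart are at least $m^{-4}/C$.

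On these spectra, the Lipschitz constant of $x\mapsto1/(x+z')$ is at most $Cm^4$ times its maximum, however small $z'$ is. So the two resolvents agree to relative error $N^{-\gamma}$. Hence $\|A-A^\circ\|_F\le N^{-\gamma}$, and $\mathcal E^\circ$ implies $\mathcal E$.

For $f$ as in (b), $\operatorname{tr}|f(A^\circ)|\le L^4$. Therefore $|g_i^{\circ\top}f(A^\circ)g_j^\circ|\le L^6$ w.o.p. Together with (16), this proves (b).

On $\mathcal E$, the first term in (14) is $O(1/m)=O(\delta\tau/m)$, and $g_i^\top Ag_i\le CL^2$, both w.o.p. Now (13) and a union bound prove (a). ∎

### Appendix E: Proof of Theorem 1

For given $N$ and $M$ there are finitely many datasets. We may thus replace $\lambda=0$ by a positive value so small that every estimate changes by less than $1/N$. We do this whenever Proposition 2 is applied at $\lambda=0$.

By passing to subsequences, assume that $R/L\to\kappa\in[0,\infty]$ and that one of the cases of Proposition 2(c) holds. Fix a probe set, and put
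$$x=x_0,\qquad v=\frac{|Ax|}{x^\top Ax},\qquad\zeta_j=\frac{x^\top Ay_{0j}}{|Ax|}.$$

In the Gaussian model, $x^\top Ax$ and $|Ax|^2/\operatorname{tr}A^2$ are convex combinations of independent $\chi_1^2$ variables. They are bounded above and away from zero in probability. When $R\to\infty$ they tend to one, since the largest weights tend to zero. Parts (b) and (c) therefore give
$$Lv^2\to1/\kappa\ \text{ in probability},\qquad\min(|Ax|,x^\top Ax)\ge2L^{-2}\ \text{ whp}.$$

Let $\mathcal E'=\mathcal E\cap\{|Ax|\ge L^{-2}\}$. On $\mathcal E'$, part (b) puts each $\zeta_j$ within $L^{-40}$ of a standard normal variable w.o.p. By (2), whp for all $j$ far from the probe set,
$$\hat J_{0j}=\bar J_{0j}+\sigma_{0j}\,v\,(\zeta_j+o(1)).\tag{17}$$
A union bound gives $\max_j|\zeta_j|\le(1+o(1))\sqrt{2L}$ whp. Over the $N^{o(1)}$ sites that are atypical or adjacent to $0$, the maximum is $o(\sqrt L)$.

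**Recovery.** Two probe sets cover all $j$. By (17) and Lemma 1, neighbors have $|\hat J_{0j}|=\rho+o(1)$, while non-neighbors have $|\hat J_{0j}|\le\sqrt{2/\kappa}+o(1)$. Any constant strictly between $\sqrt{2/(2\rho^{-2}+\varepsilon)}$ and $\rho$ is a valid threshold.

**Failure.** Fix a small $\eta>0$. Greedily choose $n=\lfloor N^{1-\eta}\rfloor$ typical sites far from the probe set, at distance at least $\eta L/(2\log c)$ from each other and from $0$. Their mutual entries of $\Theta$ are polynomially small.

For any two of them, (b) approximates $(\zeta_j,\zeta_{j'})$ on $\mathcal E'$ to within $L^{-40}$ by independent standard normals. These normals are independent of $(A^\circ,\mathcal E^\circ,g_0^\circ)$.

Let $Z$ count the chosen sites with $\zeta_j>t:=\sqrt{2(1-2\eta)L}$, and let $p$ be the standard normal tail at $t$. Then $np\to\infty$, and a shift of $t$ by $L^{-40}$ changes $p$ by a factor $1+o(1)$. Consequently
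$$\mathbb E[Z\mathbf 1_{\mathcal E'}]\ge(1-o(1))np,\qquad\mathbb E[Z^2\mathbf 1_{\mathcal E'}]\le(1+o(1))(np)^2 .$$
So $Z>0$ whp, and some non-neighbor has an estimate of at least $(1-o(1))vt-o(1)$.

Every neighbor has $|\hat J_{0j}|\le\rho+o(1)+o(v\sqrt L)$. Since $\kappa<2\rho^{-2}$, the non-neighbor's estimate is larger when $\eta$ is small. This includes the case $\kappa=0$. ∎

### Appendix F: Proof of Theorem 2

Put
$$\Lambda(t)=\tfrac12\log(1+t^2),\qquad t_1(\kappa)=\sqrt{e^{2/\kappa}-1},\qquad t_2(\kappa)=\sqrt{e^{4/\kappa}-1}.$$
Then $\kappa\Lambda(t_1)=1$, $\kappa\Lambda(t_2)=2$ and $t_2=t_1\sqrt{2+t_1^2}$. At $\kappa_*$, equation (3) and $\rho<1/3$ give $t_2<1.5\,t_1$ and $\sqrt{1-\rho^2}>0.9$. Hence
$$K_{\rm th}=t_2(\kappa_*)=\rho-\sqrt{1-\rho^2}\,t_1(\kappa_*)<5\rho/8<1/4.\tag{18}$$

#### Recovery

Lemmas 1 and 3 settle $k\ge L^3$. Since $\kappa_*>1$, we may assume $L\le|k|\le L^3$. We claim that, apart from one event of probability $o(1)$ common to all pairs, for each fixed $t>0$,
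$$\mathbb P\big(|\hat J_{ij}-\bar J_{ij}|>\sigma_{ij}t+o(1)\big)\le e^{-(\Lambda(t)-o(1))|k|}+N^{-3}.\tag{19}$$

For $k>0$, apply Proposition 1 to a set $I\ni i,j$ of size $\lceil L^2\rceil$. By (4), $\lambda_{\min}(W_I^\circ)\ge N^{-\gamma/10}$ w.o.p. Since $\hat\Theta_{II}=W_I^{-1}$, the estimate $\hat J_{ij}$ is w.o.p. within $o(1)$ of a Gaussian least squares coefficient.

That coefficient has the law of $\bar J_{ij}+\sigma_{ij}\zeta/\chi_{k+2}$, with $\zeta$ standard normal and independent of $\chi_{k+2}$. The claim follows from
$$\mathbb P(|\zeta|>t\chi_n)\le\mathbb E\,e^{-t^2\chi_n^2/2}=e^{-n\Lambda(t)}.$$

For $k<0$, use a probe set far from both $i$ and $j$. Take the auxiliary $\lambda$ small enough. Then on $\mathcal E$, w.o.p., $A^\circ$ has $|k|$ eigenvalues $(1+o(1))/|k|$, and its other eigenvalues are below $1/N$. For independent standard vectors $x,y$, we have $x^\top A^\circ x\ge1/L$ w.o.p. Also,
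$$\mathbb E_{x,y}\exp\big(t|k|(\pm x^\top A^\circ y-t\,x^\top A^\circ x)\big)=(1+t^2+o(1))^{-|k|/2}.$$
Markov's inequality, Proposition 2(b) and (2) prove (19).

Now evaluate $t_1,t_2$ at $\kappa_*+\varepsilon/2$. Union bounds with (19) and Lemma 1 give the following whp.

| Pairs | Number | Bound on $\lvert\hat J_{ij}\rvert$, up to $o(1)$ |
|---|---|---|
| non-edges between typical sites | $\le N^2$ | $\le t_2$ |
| other non-edges | $\le N^{1+o(1)}$ | $\le\frac97t_1<t_2$ |
| edges between typical sites | $\le cN$ | $\ge\rho-\sqrt{1-\rho^2}\,t_1$ |
| other edges | $\le N^{o(1)}$ | $\ge7\rho/9$ |

By (18), $K_{\rm th}$ strictly separates the first two rows from the last two.

#### Failure

Pass to a subsequence on which $k$ has constant sign and $|k|/L\to\kappa<\kappa_*$. Theorem 1 covers $\kappa=0$, so assume $\kappa>0$. Then $R\sim|k|$, and the limit law $\nu$ in Proposition 2(c) is $\nu_{\pm1}$.

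**Lemma 4.** *Fix $0<t\le1/4$, a tolerance $\eta'>0$, and a sign for each ordered pair of sites.*

1. *If $\kappa\Lambda(t)<1$, then whp some edge between typical sites has $\hat J_{ij}$ within $\eta'$ of $\bar J_{ij}\pm\sigma_{ij}t$, with the prescribed sign.*
2. *If $\kappa\Lambda(t)<2$, then whp some non-edge has $\hat J_{ij}$ within $\eta'$ of $t$.*

This lemma completes the proof. Apply item 1 with $t=t_1(\kappa_*)$ and the sign opposite to that of $J^*_{ij}$. By (18), some edge has $|\hat J_{ij}|\le K_{\rm th}+\eta'+o(1)$. Item 2 applies to a fixed $t$ slightly larger than $t_2(\kappa_*)=K_{\rm th}$. For small $\eta'$, the resulting non-edge has the larger estimate.

*Proof of Lemma 4.* We use a truncated second moment argument under an exponential tilt.

**The tilt.** Work first in the Gaussian model, conditionally on $A=A^\circ$. Let $Q=\min(RA,4)$, with the minimum applied to eigenvalues. Set
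$$a=\begin{cases}t/(1+t^2),&k>0,\\ t,&k<0,\end{cases}\qquad p=\frac{t^2}{1+t^2},\qquad\Delta(u)=1+2atu-a^2u^2 .$$
Then $\Delta\ge1/2$ on $[0,4]$. For independent standard vectors $x,y$, the function
$$\mathcal L(x,y)=\det\Delta(Q)^{1/2}\exp\big(a\,x^\top Qy-at\,x^\top Qx\big)$$
has mean one. Under the tilted law, the coordinate pairs in an eigenbasis of $Q$ are independent. At eigenvalue $u$, the coordinate of $x$ has variance $1/\Delta(u)$, and that of $y$ is $au$ times it plus an independent standard normal.

Let $m_j=\int u^j\Delta(u)^{-1}\nu(du)$. We have
$$am_1=tm_0,\qquad atm_0=p,\qquad\int\frac{\log\Delta(u)}u\,\nu(du)=2\Lambda(t).\tag{20}$$
For $\nu_{-1}$ these identities are immediate. For $\nu_1$ and $w>-1/2$, formula (1) and its integral in $\zeta$ give
$$\int\frac{\nu_1(du)}{1+(w+w^2)u}=\frac1{1+w},\qquad\int\frac{\log(1+(w+w^2)u)}u\,\nu_1(du)=2w-\log(1+w).$$
In this case $\Delta(u)=\prod_{w=\pm\sqrt p}(1+(w+w^2)u)$. Partial fractions give $m_0=1$ and $m_1=1/(1-p)$, and (20) follows.

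**Behavior under the tilt.** We have $\|Q\|\le4$, $\operatorname{tr}Q\le R$ and $\operatorname{tr}(RA-Q)=o(R)$. The quadratic forms in $Q$ used below have variance $O(R)$. So, in probability under the tilt,
$$x^\top Ax\to m_0,\qquad x^\top Ay\to tm_0,\qquad R^{-1}\log\mathcal L\to\Lambda(t).$$
The two marginal densities are
$$\mathcal L_1(x)=\det\Delta(Q)^{1/2}\exp\big(\tfrac12a^2|Qx|^2-at\,x^\top Qx\big),$$
$$\mathcal L_2(y)=\Big(\frac{\det\Delta(Q)}{\det(1+2atQ)}\Big)^{1/2}\exp\big(\tfrac12a^2y^\top Q^2(1+2atQ)^{-1}y\big).$$
By (20), $R^{-1}\log\mathcal L_1\to\Lambda(t)-p/2$.

The coordinates of $y$ have variance $(1+2atu)/\Delta(u)$. Use $\log(1+s)\ge s-s^2/2$, $\int u\,d\nu=1$ and $p\le at\le t^2$. This bounds the limit of $R^{-1}\log\mathcal L_2$ by $\Lambda(t)-p/2+t^4$.

Both limits are strictly below $\Lambda(t)/2$, because $p/2-t^4>t^2/4\ge\Lambda(t)/2$. Hence, for each fixed $\eta>0$, the event
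$$\mathcal T=\Big\{|x^\top Ax-m_0|\le\eta,\ \ |x^\top Ay-tm_0|\le\eta,\ \ \mathcal L\le N^{\kappa\Lambda(t)+\eta},\ \ \mathcal L_1,\mathcal L_2\le N^{\kappa\Lambda(t)/2}\Big\}$$
has tilted probability $1-o(1)$.

**Transfer to the data.** Evaluate $\mathcal L\mathbf 1_{\mathcal T}$ at the actual $(A,x_i,\pm y_{ij})$. The logarithms of $\mathcal L,\mathcal L_1,\mathcal L_2$ and the two forms in $\mathcal T$ are combinations of the statistics in Proposition 2(b). On $\mathcal E$, they differ from their Gaussian counterparts by $o(1)$ w.o.p.

First and second moments involve at most four sites at a time. They can thus be bounded in the Gaussian model, up to factors $1+o(1)$. For lower bounds we tighten $\mathcal T$ by $o(1)$ and restrict to $\mathcal E^\circ$. For upper bounds we loosen $\mathcal T$ by $o(1)$. Failures of the coupling contribute negligibly, since $\mathcal L\mathbf 1_{\mathcal T}\le N^3$.

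Put $n=\lfloor N^{1-\eta}\rfloor$. All sites chosen below are typical and far from the probe set. Distinct chosen edges or sites are separated by $\eta L/(2\log c)$. Their Gaussian vectors can therefore be made independent with polynomially small error.

For item 1, choose $\eta$ with $\kappa\Lambda(t)<1-3\eta$. Let $Z$ be the sum of $\mathcal L\mathbf 1_{\mathcal T}$ over $n$ separated edges, with the prescribed signs. Then
$$\mathbb E[Z\mathbf 1_{\mathcal E}]\ge(1-o(1))n,\qquad\mathbb E[Z^2\mathbf 1_{\mathcal E}]\le(1+o(1))\big(n^2+nN^{\kappa\Lambda(t)+\eta}\big)\sim n^2.$$

For item 2, choose $\eta$ with $\kappa\Lambda(t)<2-4\eta$. Split $2n$ separated sites into two equal classes. Let $Z$ be the sum of $\mathcal L\mathbf 1_{\mathcal T}$ over $i$ in the first class and $j$ in the second. Up to a polynomially small error, $y_{ij}$ depends only on $j$.

Two terms sharing only $i$ contribute at most $(1+o(1))N^{\kappa\Lambda(t)/2}$. Indeed, integrating out their $y$ variables leaves $\mathcal L_1^2$, where $\mathcal L_1$ is truncated and has mean one. The same holds for terms sharing only $j$. Thus $\mathbb E[Z\mathbf 1_{\mathcal E}]\ge(1-o(1))n^2$, and
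$$\mathbb E[Z^2\mathbf 1_{\mathcal E}]\le(1+o(1))\big(n^4+2n^3N^{\kappa\Lambda(t)/2}+n^2N^{\kappa\Lambda(t)+\eta}\big)\sim n^4 .$$

In both cases $Z>0$ whp, so some pair satisfies $\mathcal T$. For small $\eta$, equation (2) gives the lemma. ∎
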